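\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cE{{\mathcal E}}
\def\ave#1{\langle #1 \rangle}
\def\deq{\triangleq}
\def\eps{\varepsilon}
\def\Reg{\operatorname{Reg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Relax and keep quiet: the optimal trade-off between\\ regret and communication for distributed experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed experts problem of Kanade, Liu and Radunovi\'c, $T$ queries arrive at $k$ sites. Each query is answered by choosing one of $n$ experts, and the payoffs are seen only at the site that was queried. The optimal regret is of order $R_k=\sqrt{kT\ln n}$ without communication, and of order $\sqrt{T\ln n}$ with communication in every round. This paper determines the trade-off between these extremes against an oblivious adversary. For $n$ at most polynomial in $k$, regret $R$ costs $\Theta\big(R_k\sqrt{\ln(R_k/R)}\big)$ messages. The same holds for every $n$ when $R\ge\sqrt T\ln n$. In particular, for a fixed number of experts, $\Theta(\sqrt{kT\ln k})$ messages are necessary and sufficient for regret $O(\sqrt T)$. In analogy with the approach of Guan, Raginsky and Willett to online Markov decision processes, we treat the expert stored at the sites as a state, and bound the regret by a relaxation plus a stationarization error. We then make this error negative and spend the surplus on a looser relaxation, which takes fewer messages to follow.
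\end{abstract}

\section{Introduction}

Prediction with expert advice \cite{PLG} is a basic model of sequential decision-making without statistical assumptions. In each of $T$ rounds, a learner selects one of $n$ experts and then sees the payoffs of all of them. The exponential weights algorithm earns, in expectation, at most $\sqrt{(T/2)\ln n}$ less than the best expert. This guarantee presumes that all the payoffs are available in one place. Kanade, Liu and Radunovi\'c \cite{KLR} introduced the \emph{distributed experts problem}, in which each round takes place at one of $k$ sites, and information travels only in messages between the sites and a coordinator. With $O(T)$ messages the system can imitate a single learner. With no messages, each site learns by itself and the regret grows by a factor of $\sqrt k$. The question raised in \cite{KLR} is what can be achieved in between.

Against an oblivious adversary and with two experts, Kanade et al.\ obtain regret $O(\sqrt{k^{5(1+\eps)/6}T})$ with $O(T/k^{\eps})$ messages, for $\eps\in(0,1/5)$ and sufficiently long horizons. Their protocol divides time into blocks and runs a random subset of them with full communication, so that gains in these blocks offset losses in the others. A second relevant line of work concerns algorithms that seldom change experts \cite{KV,GVW}. The shrinking dartboard algorithm of \cite{GVW} was not designed for a network, but it can be run on one, and it then attains the centralized regret with $O(k\sqrt{T\ln n})$ messages. We regard this as the bound to beat. Communication has also been studied in other models, where each round's loss is split among all the servers \cite{Jia}, or where messages of limited length are passed along a graph \cite{HHE}. To our knowledge, the optimal trade-off in the model of \cite{KLR} has remained open, even for two experts.

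Our analysis has a parallel in the work of Guan, Raginsky and Willett \cite{GRW}, which extends the relaxation method of Rakhlin et al.\ \cite{RSS} to online Markov decision processes. They design an algorithm for a simpler problem without dynamics and run it on the system with a state. Its regret is at most the initial value of a relaxation plus a \emph{stationarization error}, which accounts for the difference between the actual and the intended law of the state. Communication plays no role in \cite{GRW}. However, the expert currently stored at the sites is a state variable that moves only when messages are sent, so a limit on communication acts as a long mixing time.

We state our analysis in terms of their decomposition and their exponential relaxation and, like them, freeze the parameters of the algorithm during phases. Our chain mixes too slowly for the stationarization error to be estimated by mixing. Instead, we cancel it exactly, and then show that the payoff sequences on which the cancellation is expensive are also ones on which the error can be made negative.

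Section~\ref{sec:setup} formulates the problem and states the main result. Section~\ref{sec:framework} develops the tools. Section~\ref{sec:protocol} assembles the protocol and gives the lower bound, and Section~\ref{sec:conclusions} lists what remains open. The proofs are collected in the Appendix.

\subsection{Summary of contributions}

\begin{enumerate}
\item We give a protocol with regret $\big(1+O(\sqrt{\ln(nk)/k})\big)\sqrt{(T/2)\ln n}$ that sends $O(\sqrt{kT\ln n\,\ln(nk)})$ messages. With two experts, this is regret $O(\sqrt T)$ for $O(\sqrt{kT\ln k})$ messages.
\item We prove that any protocol with regret $R$ well below $R_k=\sqrt{kT\ln n}$ needs $\Omega\big(R_k\sqrt{\ln(R_k/R)}\big)$ messages, whatever their length.
\item We match this lower bound along the whole trade-off curve when $n\le k^{O(1)}$, and for all $n$ when $R\ge\sqrt T\ln n$. Thus a budget of $C\ll R_k$ messages improves the regret by at most a constant factor. Beyond that point the regret falls like $R_k\exp(-\Theta(C^2/R_k^2))$, and for $n\le k^{O(1)}$ it does so until it reaches the centralized rate.
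\end{enumerate}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\ave{\pi,g}=\sum_j\pi(j)g(j)$. Throughout, $n,k\ge2$ and $T\ge k$. The centralized rate and the rate without communication are
\[
R_1\deq\sqrt{T\ln n},\qquad R_k\deq\sqrt{kT\ln n}.
\]
Constants hidden in $O(\cdot)$ are absolute.

\section{Problem formulation}
\label{sec:setup}

We work in the site prediction model of \cite{KLR}. An oblivious environment fixes in advance a sequence of sites $s_t\in[k]$ and payoff vectors $g_t\in[0,1]^n$. The game is then played as follows:
\begin{center}
\begin{tabular}{|l|}
\hline
for $t=1,\dots,T$\\
\quad Site $s_t$ receives a query\\
\quad Messages may be exchanged\\
\quad Site $s_t$ chooses an expert $A_t\in[n]$, and the system earns $g_t(A_t)$\\
\quad The vector $g_t$ is revealed to site $s_t$ only\\
\quad Messages may be exchanged\\
end for\\
\hline
\end{tabular}
\end{center}
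A message passes instantly between the coordinator and one site, so a broadcast counts as $k$ messages. In our protocols a message holds at most $n+1$ numbers, while the lower bound allows any length. All parties have memory, know $T$ and the index of the current round, and share a random string that the environment does not see. The shared string can be dispensed with (Remark~\ref{rem:coins}). With $G_t\deq g_1+\dots+g_t$, the regret is
\[
\Reg\deq\max_{j\in[n]}G_T(j)-\E\sum_{t=1}^Tg_t(A_t).
\]

\subsection{Minimax communication}

Let $C^*(R)$ be the infimum of the worst-case expected number of messages, over all protocols that have $\Reg\le R$ against every environment. Running exponential weights separately at each site shows that $C^*(R_k)=0$. Our main result describes $C^*$ below this level.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1\ge1$ and $c_2,c_3>0$ with the following property. If $T\ge k\log_2k\,\log_2n$ and $c_1R_1\le R\le R_k/24$, then
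\[
c_2R_k\sqrt{\ln\frac{R_k}{R}}\ \le\ C^*(R)\ \le\ c_3R_k\sqrt{\ln\frac{R_k}{R}+\frac{T\ln^2n}{R^2}}.
\]
The two bounds agree up to an absolute constant if $R\ge\sqrt T\ln n$. If $n\le k^a$, they agree on the whole range up to a factor $O(\sqrt{1+a})$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\subsection{Major challenges}

Take $n=2$ and ignore logarithms. A budget of $\sqrt{kT}$ messages pays for only $\sqrt{T/k}$ broadcasts, while a sample from optimally tuned exponential weights may have to change $\sqrt T$ times. If the payoffs resemble coin flips, these changes can be grouped into bursts, each handled by $k$ rounds of full communication. The first difficulty is to detect a burst in time, since no single site can see it coming. If the payoffs have trends that last for $k$ rounds or more, the changes cannot be grouped, and the weights must be slowed down. The second difficulty is that slower weights have larger regret, and this loss must be recovered elsewhere.

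\section{A framework for following a relaxation with few messages}
\label{sec:framework}

\subsection{Stationarization}

For a \emph{temperature} $\rho>0$, define the exponential relaxation and its weights by
\[
W_t(\rho)\deq\rho\ln\sum_{j=1}^ne^{G_t(j)/\rho}+\frac{T-t}{8\rho},\qquad
\pi^\rho_t(j)\deq\frac{e^{G_t(j)/\rho}}{\sum_le^{G_t(l)/\rho}}.
\]
In particular, $W_0(\rho)=\rho\ln n+T/(8\rho)$. We need a version of the decomposition in \cite{GRW} that keeps the sign of the error and allows the temperature to rise.

\begin{proposition}\label{pps:decomp}
Let $\rho_0>0$ be a constant, and let $\rho_1,\dots,\rho_T$ be random variables with $\rho_0\le\rho_1\le\dots\le\rho_T$. Every protocol satisfies
\[
\Reg\le W_0(\rho_0)+\E[\rho_T-\rho_0]\ln n+\cE,\qquad\text{where}\quad
\cE\deq\E\sum_{t=1}^T\Big(\ave{\pi^{\rho_t}_{t-1},g_t}-g_t(A_t)\Big).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:decomp}. \end{proof}

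We call $\cE$ the stationarization error. To see how it can be cancelled, fix $\rho$ and suppose that all sites store the same expert $X_{t-1}$, which is played in round $t$. After the round, the queried site calls the coordinator with probability $\alpha$. The coordinator then collects the sites' payoff totals and broadcasts a new expert $X_t$. Otherwise $X_t=X_{t-1}$.

This is a controlled Markov chain with mixing time of order $1/\alpha$. Drawing the new expert from $\pi^\rho_t$ gives the right stationary law, and a mixing argument then bounds $\cE$ by $O(T/(\alpha\rho))$. It is better to overcorrect. If $\alpha=1-e^{-1/\rho}$, then $\pi^\rho_t\ge(1-\alpha)\pi^\rho_{t-1}$ coordinatewise, so the new expert can be drawn from
\begin{equation}\label{eq:residual}
\alpha^{-1}\big(\pi^\rho_t-(1-\alpha)\pi^\rho_{t-1}\big).
\end{equation}

\begin{proposition}\label{pps:simple}
With $X_0$ uniform and new experts drawn from \eqref{eq:residual}, we have $\Reg\le W_0(\rho)$. The expected number of messages is at most $k+4kT/\rho$.
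\end{proposition}
\begin{proof} See Appendix~\ref{app:decomp}. \end{proof}

This is essentially the shrinking dartboard \cite{GVW}. It needs neither the round index nor shared randomness. Its weakness is that the rate of calls is calibrated to the largest possible change of the weights in a single round. We next calibrate it to the actual change over $k$ rounds.

\subsection{Cancelling the error on a block}
\label{ssec:block}

For the rest of this section, fix $\rho$ and a block of $k$ consecutive rounds, renumbered $1,\dots,k$. For $0\le t\le k$, let $\pi_t$ denote the weights after $t$ rounds of the block. They include all payoffs from before the block. Suppose that the sites store the expert $X_0=i$ when the block begins, and set
\[
S_t(j)\deq\sum_{s=1}^t\big(g_s(j)-g_s(i)\big),\qquad H_t(i)\deq\max_{0\le s\le t}\,\max_{j\in[n]}S_s(j).
\]
Thus $H_t(i)$ is the largest lead that any expert has gained over $i$ so far in the block. It starts at $0$ and has increments in $[0,1]$. It also limits the weight that $i$ can lose:
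\begin{equation}\label{eq:minor}
\pi_t(i)=\frac{\pi_0(i)}{\sum_j\pi_0(j)e^{S_t(j)/\rho}}\ge\pi_0(i)e^{-H_t(i)/\rho}.
\end{equation}

The coordinator watches for a large lead by sampling, as in distributed counting \cite{HYZ,LRV}, but with a random tolerance. Put
\[
\Lambda\deq\ln(nk^2),\qquad w\deq7\sqrt{k\Lambda}.
\]
Using a fresh part of the shared string, the parties draw $\theta$ uniformly from $[0,\rho/16]$. The \emph{alarm time} $\tau\in\{0,\dots,k\}\cup\{\infty\}$ is defined as follows.
\begin{itemize}
\item If $\theta\le w$, then $\tau=0$.
\item If $w<\theta\le k$, then each payoff vector is forwarded to the coordinator independently with probability $q=w^2/\theta^2$. Let $\xi_s$ be the indicator that $g_s$ is forwarded. Then
\[
\tau=\min\Big\{t:\max_j\widehat S_t(j)\ge\frac\theta2\Big\},\qquad\text{where}\quad\widehat S_t(j)\deq\sum_{s=1}^t\frac{\xi_s}{q}\big(g_s(j)-g_s(i)\big).
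\]
\item Otherwise nothing is sent, and $\tau=\infty$.
\end{itemize}
Here and below, $\min\emptyset=\infty$.

\begin{lemma}\label{lem:alarm}
Given $X_0=i$, the following hold.
\begin{enumerate}
\item[(a)] $\P(\tau>t)\le e^{-8H_t(i)/\rho}$ for $0\le t\le k$.
\item[(b)] $\P(\tau\le k)\le16\,(4H_k(i)+w+1)/\rho$.
\item[(c)] The expected number of forwarded vectors is at most $16kw/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:alarm}. \end{proof}

In rounds $t\le\tau$, the sites play $i$. When the alarm sounds, the coordinator notifies all sites and collects their totals, together with $g_1,\dots,g_\tau$. In each remaining round of the block, the queried site asks the coordinator what to play and reports the payoff vector. At the end of the block, the coordinator broadcasts the expert $X_k$ defined below. An alarm therefore costs at most $6k$ messages.

To define $X_1,\dots,X_k$, let $F(t)\deq\P(\tau\le t\mid X_0=i)$ and $F(-1)\deq0$. The number $F(t)$ is determined by $i$, $\rho$ and $g_1,\dots,g_t$. At the alarm, the coordinator can therefore draw $U$ uniformly from $(F(\tau-1),F(\tau))$. If there is no alarm, we let $U$ be uniform on $(F(k),1)$, for the purpose of analysis only. Define the \emph{release time}
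\[
\zeta\deq\min\big\{t\le k:U<1-e^{-H_t(i)/\rho}\big\}.
\]
For $t<\zeta$, set $X_t=i$. For each $t\ge\zeta$, draw $X_t$ afresh from the distribution
\begin{equation}\label{eq:nu}
\nu_t(j)\propto\pi_t(j)-\pi_0(j)e^{-H_t(j)/\rho}.
\end{equation}
These numbers are nonnegative by \eqref{eq:minor}, applied to each $j$ in place of $i$.

\begin{lemma}\label{lem:law}
We have $\zeta\ge\tau$, so the stored expert does not change before the alarm. Moreover, $\P(\zeta>t\mid X_0=i)=e^{-H_t(i)/\rho}$. If $X_0$ has law $\pi_0$, then $X_t$ has law $\pi_t$ for all $0\le t\le k$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:law}. \end{proof}

\subsection{Making the error negative}
\label{ssec:surplus}

Playing $X_{t-1}$ in every round would give $\cE=0$. But the alarm tends to sound well before the release time, and in between the coordinator can profit from the growing lead. To do so at almost no risk, we use the multiplicative update relative to a benchmark due to Even-Dar et al.\ \cite{EKMW}; see also \cite{SNL}.

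Assume $4\Lambda\le k$, and let $\beta\deq\sqrt{\Lambda/k}\le1/2$. At the alarm, the coordinator creates $nk+1$ \emph{advisers}. Adviser $0$ has weight $1$ and always recommends $X_{t-1}$. Adviser $(j,s)\in[n]\times[k]$ has weight $\beta/(nk)$, and recommends $j$ in rounds $t\le s$ and $X_{t-1}$ in later rounds. In each round $t>\tau$, the action $A_t$ is the recommendation of an adviser drawn in proportion to the weights. The weight of every adviser $e$ is then multiplied by $1+\beta d_t(e)$, where $d_t(e)$ is the payoff of its recommendation minus $g_t(X_{t-1})$.

Let $\bar d_t$ be the mean of $d_t(e)$ under the distribution used in round $t$. The \emph{surplus} of the block is
\[
Y\deq1+\sum_{t=\tau+1}^k\bar d_t\quad\text{if }\tau\le k,\qquad Y\deq0\quad\text{otherwise.}
\]
The coordinator knows $Y$ at the end of the block. The next lemma shows that a single number $v$ controls both the cost of the block and its surplus.

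\begin{lemma}\label{lem:surplus}
Let $h=\min\{H_k(i),\rho/4\}$. Put $v=h/\rho$ if $h\ge2w$, and $v=0$ otherwise. Then $Y\ge0$ always and, given $X_0=i$,
\[
\P(\tau\le k)\le64v+\frac{160w}{\rho},\qquad\P\Big(Y\ge\frac{v\rho}{4}\Big)\ge v.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:surplus}. \end{proof}

\section{An explicit protocol and its optimality}
\label{sec:protocol}

\subsection{Spending the surplus}

By Proposition~\ref{pps:decomp}, a surplus $Y$ pays for raising the temperature by $Y/\ln n$, and a higher temperature makes later alarms less likely. The resulting update resembles that of AdaHedge \cite{AdaHedge}, except that it is driven by earnings rather than by incurred regret. It cannot be applied at once, because the surplus is correlated with the stored expert. We therefore keep the temperature fixed during phases, and redraw the stored expert between them.

Divide the horizon into $B=\lceil T/k\rceil\le2T/k$ blocks, completing the last one with imaginary rounds of zero payoff. Let $\rho_*\deq\sqrt{kT/\ln n}$, choose an initial temperature $\rho_0\in(0,\rho_*]$, and put
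\[
J\deq1+\log_2(\rho_*/\rho_0),\qquad M\deq\big\lceil\sqrt{B/J}\,\big\rceil.
\]
A phase consists of $M$ consecutive blocks, and the last phase may be shorter.
\begin{center}
\begin{tabular}{|l|}
\hline
Set $\sigma=\rho_0$\\
for each phase\\
\quad Set $\rho=\sigma$ and collect the payoff totals of all sites\\
\quad Draw an expert from the current weights $\pi^\rho$, and broadcast it together with $\rho$\\
\quad for each block of the phase\\
\qquad Play the block at temperature $\rho$, as in Sections~\ref{ssec:block} and~\ref{ssec:surplus}\\
\qquad Replace $\sigma$ by $\sigma+Y/\ln n$, where $Y$ is the surplus of the block\\
\quad end for\\
end for\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:upper}
Let $\Gamma\deq\sqrt{JkT\ln n}+T\sqrt{k\Lambda}/\rho_0$. If $4\Lambda\le k$, the above protocol sends $O(\Gamma)$ messages in expectation, and
\[
\Reg\le\rho_0\ln n+\frac{T}{8\rho_0}+O\Big(\frac{\Gamma}{k}\Big).
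\]
If $4\Lambda>k$, the protocol of Proposition~\ref{pps:simple} with $\rho=\rho_0$ satisfies the same bounds, without the term $O(\Gamma/k)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

For $\rho_0=\sqrt{T/(8\ln n)}$ we have $J=1+\frac12\log_2(8k)=O(\Lambda)$, and hence $\Gamma=O(R_k\sqrt\Lambda)$. When $k\gg\ln n$, this recovers the centralized guarantee together with its leading constant.

\begin{corollary}
There is a protocol that sends $O\big(\sqrt{kT\ln n\,\ln(nk)}\big)$ messages in expectation and has
\[
\Reg\le\Big(1+O\big(\sqrt{\ln(nk)/k}\,\big)\Big)\sqrt{\tfrac12T\ln n}.
\]
\end{corollary}

\begin{remark}[Computation]
The only step that is not evidently efficient is the evaluation of $F$. It can be avoided by enlarging $\Lambda$ to $\ln(nT^2)$ and setting $U=16\theta/\rho$. To see this, consider an idealized run in which the alarm also sounds as soon as $H_t(i)\ge\theta$. Lemma~\ref{lem:alarm} still holds, and $U$ is uniform. Also $\zeta\ge\tau$, because $U<1-e^{-H_t(i)/\rho}$ implies $\theta<H_t(i)$. The remaining proofs use nothing else about $U$ and $\tau$. By \eqref{eq:miss}, the real run departs from the idealized one with probability at most $e^{-4\Lambda}$ per block. This changes the regret and the expected communication by $O(1)$. So Theorem~\ref{thm:upper} holds with the larger $\Lambda$ for a polynomial-time protocol.
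\end{remark}

\begin{remark}[Shared randomness]\label{rem:coins}
Newman's argument \cite{Newman} removes the shared string. Rounding payoffs down to multiples of $1/T$ adds at most $1$ to the regret and leaves $(k(T+1)^n)^T$ environments. On every run, the payoff and the number of messages are $O(T)$. By Hoeffding's inequality and a union bound, there is a list of $O(nT^3\ln T)$ strings such that a uniform choice from the list changes both expectations by at most $1$, in every environment. The coordinator makes this choice and broadcasts its index once.
\end{remark}

\subsection{A matching lower bound}

The factor $\sqrt J$ in Theorem~\ref{thm:upper} reflects the number of times the temperature may double. The environment can force this factor by repeatedly doubling the scale of the payoffs. Since it may stop at any scale, the protocol has to pay for each of them.

\begin{theorem}\label{thm:lower}
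Suppose that, against every environment, a protocol has regret at most $R$ and sends at most $C$ messages in expectation. Then, for every integer $L\ge1$ with $T\ge kL\log_2n$,
\[
2^LR+2C\ge\tfrac16\sqrt L\,R_k.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have treated a communication constraint as a slowly mixing state and written the regret in a form resembling the decomposition of \cite{GRW}. The stationarization error can be cancelled, and it can be made negative whenever cancelling it is costly. This determines the optimal communication for distributed experts, up to a constant factor, whenever $n$ is polynomial in $k$.

One gap remains in Theorem~\ref{thm:main}. When $n$ is superpolynomial in $k$ and $R<\sqrt T\ln n$, our bounds differ by a factor of at most $O(\sqrt{\ln n/\ln k})$. Our guarantees also hold only in expectation, and the optimal protocol uses the round index. We do not know whether the same trade-off can be attained with high probability, or without a common clock.

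\appendix

\section{Proofs of Propositions~\ref{pps:decomp} and~\ref{pps:simple}}
\label{app:decomp}

Hoeffding's lemma gives $\rho\ln\ave{\pi^\rho_{t-1},e^{g_t/\rho}}\le\ave{\pi^\rho_{t-1},g_t}+1/(8\rho)$. This is the admissibility inequality
\[
W_t(\rho)\le W_{t-1}(\rho)+\ave{\pi^\rho_{t-1},g_t}.
\]
The derivative in $\rho$ of the first term of $W_t(\rho)$ is the entropy of $\pi^\rho_t$, which is at most $\ln n$. The second term is nonincreasing in $\rho$. Hence, on every sample path,
\[
W_t(\rho_t)\le W_{t-1}(\rho_{t-1})+(\rho_t-\rho_{t-1})\ln n+\ave{\pi^{\rho_t}_{t-1},g_t}.
\]
Summing over $t$, using $W_T(\rho_T)\ge\max_jG_T(j)$, and taking expectations proves Proposition~\ref{pps:decomp}.

For Proposition~\ref{pps:simple}, suppose that $X_{t-1}$ has law $\pi^\rho_{t-1}$. The call is independent of $X_{t-1}$, so by \eqref{eq:residual} the law of $X_t$ is $\pi^\rho_t$. By induction $\cE=0$, and Proposition~\ref{pps:decomp} with constant temperature gives the regret bound. The initial broadcast takes $k$ messages. A call takes one message, which carries $g_t$, then $2k$ to collect the totals, and $k$ to broadcast. The expected number of calls is $\alpha T\le T/\rho$. \qed

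\section{Proof of Lemma~\ref{lem:alarm}}
\label{app:alarm}

Write $H_t=H_t(i)$, and first fix $\theta\in(w,k]$. The difference $\widehat S_t(j)-S_t(j)$ is a sum of at most $k$ independent centered terms. Each has absolute value at most $1/q$ and variance at most $1/q$. For $0<y\le k$ and either choice of sign, Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\P\Big(\pm\big(\widehat S_t(j)-S_t(j)\big)\ge y\ \Big|\ \theta\Big)\le\exp\Big(-\frac{qy^2}{2k+2y/3}\Big)\le\exp\Big(-\frac{16\Lambda y^2}{\theta^2}\Big),
\end{equation}
where we used $q=49k\Lambda/\theta^2$.

(a) Suppose $\theta\le H_t$, so that $\theta\le k$. Choose $s\le t$ and $j$ with $S_s(j)=H_t$. If $\theta>w$, the event $\tau>t$ forces $\widehat S_s(j)<\theta/2\le H_t/2$. By \eqref{eq:bernstein} with $y=H_t/2$,
\begin{equation}\label{eq:miss}
\P(\tau>t\mid\theta)\le e^{-4\Lambda H_t^2/\theta^2}\le e^{-H_t/\theta}\qquad(\theta\le H_t).
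\end{equation}
If $\theta\le w$, then $\tau=0$ and \eqref{eq:miss} is trivial. Let $u=16H_t/\rho$. If $u\ge1$, then $H_t/\theta\ge u\ge1$ for every possible $\theta$, so $\P(\tau>t)\le e^{-u}$. If $u<1$, then $\P(\theta\le H_t)=u$, so $\P(\tau\le t)\ge(1-1/e)u\ge u/2$. In both cases $\P(\tau>t)\le e^{-u/2}$.

(b) The values $\theta\le\max\{w,4H_k\}$ form a set of length at most $w+4H_k$. For any larger $\theta\le k$, an alarm requires $\widehat S_t(j)-S_t(j)\ge\theta/4$ for some $t$ and $j$. By \eqref{eq:bernstein}, this has probability at most $nke^{-\Lambda}\le1/k$. These values form a set of length at most $k$. The remaining values give no alarm. Multiplying by the density $16/\rho$ proves the claim.

(c) The expected number is at most $\frac{16}{\rho}\int_w^\infty kw^2\theta^{-2}\,d\theta=16kw/\rho$. \qed

\section{Proof of Lemma~\ref{lem:law}}
\label{app:law}

Condition on $X_0=i$. The intervals from which $U$ may be drawn partition $[0,1]$ up to endpoints, and each is used with probability equal to its length. So $U$ is uniform. Since $H_t(i)$ is nondecreasing, $\P(\zeta>t\mid X_0=i)=e^{-H_t(i)/\rho}$. If $t\le k$ and $t<\tau$, then Lemma~\ref{lem:alarm}(a) gives $U>F(t)\ge1-e^{-H_t(i)/\rho}$. Hence $\zeta\ge\tau$.

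Now let $X_0$ have law $\pi_0$. The normalizing constant in \eqref{eq:nu} is
\[
1-\sum_j\pi_0(j)e^{-H_t(j)/\rho}=\P(\zeta\le t).
\]
As $\pi_0$ has full support, this is positive whenever $\nu_t$ is needed. The distribution $\nu_t$ does not depend on $X_0$ or on any random choice made in the block. Therefore
\[
\P(X_t=j)=\pi_0(j)e^{-H_t(j)/\rho}+\P(\zeta\le t)\,\nu_t(j)=\pi_t(j),
\]
as claimed. \qed

\section{Proof of Lemma~\ref{lem:surplus}}
\label{app:surplus}

In all cases $h\le v\rho+2w$. If $H_k(i)\le\rho/4$, then $H_k(i)=h$, and Lemma~\ref{lem:alarm}(b) gives
\[
\P(\tau\le k)\le\frac{16(4v\rho+9w+1)}{\rho}\le64v+\frac{160w}{\rho}.
\]
Otherwise $h=\rho/4$, so $64v+160w/\rho\ge64h/\rho>1$ and the bound is trivial.

Suppose that there is an alarm. The total weight of the advisers starts at $1+\beta\le e^\beta$, and in round $t$ it is multiplied by $1+\beta\bar d_t\le e^{\beta\bar d_t}$. So it ends at no more than $e^{\beta Y}$. Adviser $0$ keeps weight $1$, which proves $Y\ge0$. For any other adviser $e$, we use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $\ln(nk/\beta)\le\Lambda$, to get
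\begin{equation}\label{eq:prod}
Y\ge\sum_{t=\tau+1}^kd_t(e)-\beta k-\frac\Lambda\beta=\sum_{t=\tau+1}^kd_t(e)-\frac{2w}{7}.
\end{equation}

The last claim is trivial if $v=0$, so let $h\ge2w$. Let $t_1$ and $t_2$ be the first times at which $H_t(i)\ge h/2$ and $H_t(i)\ge h$, respectively. Then $H_{t_1}(i)\le h/2+1$ and $H_{t_2-1}(i)<h$, and some expert $j$ has $S_{t_2}(j)\ge h$. By Lemmas~\ref{lem:alarm}(a) and~\ref{lem:law}, and since $v\le1/4$,
\[
\P(\tau\le t_1,\ \zeta\ge t_2)\ge\P(\zeta>t_2-1)-\P(\tau>t_1)\ge e^{-v}-e^{-4v}\ge3ve^{-4v}\ge v.
\]
On this event $X_{t-1}=i$ for all $t\le t_2$. The adviser $e=(j,t_2)$ therefore has
\[
\sum_{t=\tau+1}^kd_t(e)=S_{t_2}(j)-S_\tau(j)\ge h-H_{t_1}(i)\ge h/2-1.
\]
Since $w\ge7$ and $h\ge2w$, inequality \eqref{eq:prod} yields $Y\ge h/2-3w/7\ge h/4=v\rho/4$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

If $4\Lambda>k$, then $k+4kT/\rho_0\le\sqrt{kT}+8T\sqrt{k\Lambda}/\rho_0=O(\Gamma)$, and Proposition~\ref{pps:simple} applies. Assume from now on that $4\Lambda\le k$.

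For block $b$, let $\rho^{(b)}$ be its temperature, $\sigma_b$ the value of $\sigma$ at its start, $Y_b$ its surplus, and $v_b$ the number defined in Lemma~\ref{lem:surplus}. The payoffs are fixed in advance, so $\rho^{(b)}$, $\sigma_b$ and $v_b$ are determined by the history at the start of the block, including the stored expert. Since $Y_b\ge0$, both $\sigma_b$ and $\rho^{(b)}$ are nondecreasing in $b$, and $\rho_0\le\rho^{(b)}\le\sigma_b$. Let $N$ be the number of alarms.

\medskip\noindent\emph{Step 1: the regret.}
Condition on the history before a phase. This fixes its temperature $\rho$, and hence all the weights $\pi^\rho_t$ in the phase. The first stored expert is drawn from the current weights. By Lemma~\ref{lem:law} and induction over the blocks, the benchmark $X_{t-1}$ has conditional law $\pi^\rho_{t-1}$ in every round $t$ of the phase.

Now apply Proposition~\ref{pps:decomp}, taking $\rho_t$ to be the temperature in force in round $t$. Before an alarm we have $A_t=X_{t-1}$. After it, $g_t(A_t)-g_t(X_{t-1})$ has conditional mean $\bar d_t$. Hence
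\[
\cE=\E\sum_{t=1}^T\big(g_t(X_{t-1})-g_t(A_t)\big)=\E N-\E\sum_bY_b.
\]
Since $(\rho_T-\rho_0)\ln n\le\sum_bY_b$, we obtain
\begin{equation}\label{eq:regN}
\Reg\le W_0(\rho_0)+\E N.
\end{equation}

\noindent\emph{Step 2: the number of alarms.}
We claim that
\begin{equation}\label{eq:sumv}
\E\sum_bv_b\le7\sqrt{BJ\ln n}.
\end{equation}
Note that $v_b\le\min\{1/4,\,k/\rho^{(b)}\}$. We divide the blocks into three classes.

(i) \emph{Blocks with $\rho^{(b)}>\rho_*$.} These contribute at most $Bk/\rho_*\le\sqrt{2B\ln n}$.

(ii) \emph{Blocks with $\rho^{(b)}\le\rho_*$ and $\sigma_b>2\rho^{(b)}$.} After a phase that contains such a block, the temperature at least doubles. The $m$th such phase thus has temperature between $2^{m-1}\rho_0$ and $\rho_*$, so $m\le J$. The class therefore has at most $\min\{B,MJ\}\le2\sqrt{BJ}$ blocks, and it contributes at most $\frac12\sqrt{BJ}$.

(iii) \emph{Blocks with $\sigma_b\le2\rho^{(b)}\le2\rho_*$.} Let $\phi_b\deq\ln\min\{\sigma_b,4\rho_*\}$. This sequence is nondecreasing, and its total increase is at most $\ln(4\rho_*/\rho_0)\le2J\ln2$. For a block of this class, put $z=v_b/(8\ln n)\le1$. By Lemma~\ref{lem:surplus}, with conditional probability at least $v_b$ we have $Y_b\ge v_b\sigma_b/8$, and so $\sigma_{b+1}\ge(1+z)\sigma_b$. Since $(1+z)\sigma_b\le4\rho_*$, this implies $\phi_{b+1}-\phi_b\ge\ln(1+z)\ge z/2$. The conditional mean of $\phi_{b+1}-\phi_b$ is therefore at least $v_b^2/(16\ln n)$. Membership in the class is determined at the start of the block, so
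\[
\E\sum_{b\text{ in class (iii)}}v_b^2\le32\ln2\cdot J\ln n\le23J\ln n.
\]
By the Cauchy--Schwarz inequality, the expected contribution of this class is at most $\sqrt{23BJ\ln n}$.

Adding the three contributions and using $J\ge1$ and $\ln n\ge\ln2$ gives \eqref{eq:sumv}. Lemma~\ref{lem:surplus} now yields
\[
\E N\le448\sqrt{BJ\ln n}+160Bw/\rho_0=O(\Gamma/k).
\]
Together with \eqref{eq:regN}, this proves the regret bound.

\medskip\noindent\emph{Step 3: the number of messages.}
There are $\lceil B/M\rceil\le2\sqrt{BJ}$ phases, and starting one takes $3k$ messages. Each alarm takes at most $6k$ messages. By Lemma~\ref{lem:alarm}(c), the expected total is at most
\[
6k\sqrt{BJ}+6k\,\E N+16Bkw/\rho_0=O(\Gamma),
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $d=\lfloor\log_2n\rfloor\ge\frac12\ln n$ and $m=\lfloor T/(kLd)\rfloor$. By hypothesis $m\ge1$, so $m\ge T/(2kLd)$. Label each expert $j$ with a vector $z^j\in\{\pm1\}^d$, using every vector at least once.

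We construct a random oblivious environment that queries the sites in cyclic order. It has $L$ stages, each made of $d$ groups of $m$ blocks. A block has $k$ rounds, one at each site. Each block $b$ receives an independent uniform sign $\eps_b$. If $b$ lies in group $l$ of stage $r$, all its rounds have the payoff vector
\[
g(j)=\frac{\delta_r}{2}\big(1+\eps_bz^j_l\big),\qquad\delta_r\deq2^{r-L}.
\]
Any remaining rounds have zero payoff. Let $C_r$ be the expected number of messages sent during stage $r$, so that $\sum_rC_r\le C$.

\medskip\noindent\emph{Step 1: each message is worth at most $\delta_r$.}
Consider a round $t$ in a block $b$ of stage $r$. The action $A_t$ is a function of $t$, the protocol's coins, the site's own past observations, and the time-stamped list of messages it has received. Extend this function arbitrarily to inputs that cannot occur. Let $A_t'$ be its value when the messages received during block $b$ are deleted from the list.

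The site has observed no payoff in block $b$ before round $t$. Hence $A_t'$ is independent of $\eps_b$, and $\E g_t(A_t')=\delta_r/2$. Moreover, $A_t=A_t'$ unless the site receives a message during the block, and always $g_t(A_t)-g_t(A_t')\le\delta_r$. Each site is queried once per block. So the protocol's expected payoff in stage $r$ is at most
\[
\tfrac12\delta_rkmd+\delta_rC_r.
\]
Note that this accounts for any information conveyed by silence.

\medskip\noindent\emph{Step 2: the best expert.}
Fix $r$, and consider the environment in which all payoffs after stage $r$ are replaced by zero. This does not change $C_1,\dots,C_r$. Take an expert whose label agrees in each coordinate $l$ with the sign of $\sum_b\eps_b$ over group $l$ of stage $r$, breaking ties in a fixed way. This choice is independent of the earlier stages, so the expert earns $\frac12\delta_{r'}kmd$ in expectation in each stage $r'<r$. In stage $r$, by Khintchine's inequality, its expected payoff exceeds $\frac12\delta_rkmd$ by
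\[
\frac{\delta_rkd}{2}\,\E|\eps_1+\dots+\eps_m|\ge\frac{\delta_rkd}{2}\sqrt{\frac m2}\ge\frac{\delta_r}{4}\sqrt{\frac{kTd}{L}}\ge\frac{\delta_rR_k}{6\sqrt L}.
\]

\noindent\emph{Step 3: summing over the stages.}
The regret guarantee holds for every realization of the signs, and hence on average. By Steps 1 and 2,
\[
R+\sum_{r'\le r}\delta_{r'}C_{r'}\ge\frac{\delta_rR_k}{6\sqrt L},\qquad r=1,\dots,L.
\]
Divide by $\delta_r$ and sum over $r$. We have $\sum_r\delta_r^{-1}\le2^L$ and $\sum_{r\ge r'}\delta_{r'}/\delta_r\le2$. Also $R\ge0$, as the all-zero environment shows. The theorem follows. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $D=\ln(R_k/R)$, so that $D\ge\ln24>3$.

For the lower bound, take $L=\lfloor\log_2(R_k/(12R))\rfloor$. Then $1\le L\le\log_2k$, so Theorem~\ref{thm:lower} applies. Since $2^LR\le R_k/12$, it gives $C^*(R)\ge\sqrt L\,R_k/24$. Finally, $D\le\log_2(R_k/R)\le L+5\le6L$.

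For the upper bound, apply Theorem~\ref{thm:upper} with $\rho_0=R/(2\ln n)$, and put $x=R/R_1\ge c_1$. Then $J=2+\log_2(R_k/R)$, so $J=O(D)$ and $J\le2k$. Also
\[
\frac{T}{\rho_0}=\frac{2R_1}{x},\qquad\Gamma=R_k\Big(\sqrt J+\frac{2\sqrt\Lambda}{x}\Big).
\]
If $4\Lambda\le k$, then $\Gamma/k\le3R_1$. In both cases of Theorem~\ref{thm:upper}, the regret is therefore at most $R/2+O(R_1)$. This is at most $R$ once $c_1$ is large enough.

Since $\ln k=2D+2\ln x$ and $x\ge1$, we have
\begin{equation}\label{eq:logk}
\frac{\ln k}{x^2}\le2D+1\le3D.
\end{equation}
Hence $\Lambda/x^2\le6D+(\ln n)/x^2$. As $(\ln n)/x^2=T\ln^2n/R^2$, this proves the upper bound. The term $(\ln n)/x^2$ is at most $1$ when $R\ge\sqrt T\ln n$. By \eqref{eq:logk}, it is always at most $3D\ln n/\ln k$, which is at most $3aD$ when $n\le k^a$. \qed

\begin{thebibliography}{99}

\bibitem{PLG} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

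\bibitem{KLR} V.~Kanade, Z.~Liu, and B.~Radunovi\'c. Distributed non-stochastic experts. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem{GVW} S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{Conference on Learning Theory}, 2010.

\bibitem{Jia} Z.~Jia, Q.~Pang, T.~Tran, D.~Woodruff, Z.~Zhang, and W.~Zheng. Communication bounds for the distributed experts problem. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{HHE} D.~van der Hoeven, H.~Hadiji, and T.~van Erven. Distributed online learning for joint regret with communication constraints. In \emph{Algorithmic Learning Theory}, 2022.

\bibitem{GRW} P.~Guan, M.~Raginsky, and R.~M.~Willett. Relax but stay in control: from value to algorithms for online Markov decision processes. arXiv preprint, 2013.

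\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem{HYZ} Z.~Huang, K.~Yi, and Q.~Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. In \emph{ACM Symposium on Principles of Database Systems}, 2012.

\bibitem{LRV} Z.~Liu, B.~Radunovi\'c, and M.~Vojnovi\'c. Continuous distributed counting for non-monotonic streams. In \emph{ACM Symposium on Principles of Database Systems}, 2012.

\bibitem{EKMW} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem{SNL} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{AdaHedge} S.~de Rooij, T.~van Erven, P.~D.~Gr\"unwald, and W.~M.~Koolen. Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning Research}, 15, 2014.

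\bibitem{Newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2), 1991.

\end{thebibliography}

\end{document}
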